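# How Many Rounds of Nearest-Hub Search Does Metric k-Center Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bateni, Esfandiari, Fischer, and Mirrokni approximate $k$-center for very large $k$ by repeatedly choosing a set of hubs and sending every point to its nearest hub. Their algorithm takes $O(\log\log n)$ such rounds. We determine how far this method can be pushed in general metrics when nearest-hub search is a black box. We allow polylogarithmically many hub sets per round, $n^{2-\varepsilon}$ adaptive distance evaluations, unlimited computation, and $k\operatorname{polylog} n$ centers. Even so, $T$ rounds force an approximation ratio of $\Omega((\log n/\log\log n)^{1/T})$. In particular, a constant ratio needs $\Omega(\log\log n)$ rounds. For metrics of polynomial aspect ratio we give matching algorithms in the same model: for $44\le\alpha\le\log n$, an $\alpha$-approximation takes $\Theta(\log\log n/\log\alpha)$ rounds. The lower bound is unconditional, but it does not apply to algorithms that read Euclidean coordinates.

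## 1 Introduction

When the number of clusters is very large, comparing every point with every center is too slow. A common remedy is batched nearest-neighbor search. Bateni et al. (2021) build their $k$-center algorithm on it. Their SAMPLE-AND-SOLVE procedure samples *hubs*, groups the points into *bags* by nearest hub, and runs a greedy algorithm in each bag. We ask how many times such a step must be repeated.

**Problem Statement:** The input is an integer $k<n$ and an $n$-point metric $(V,d)$. The cost of a set of centers $S\subseteq V$ is $\max_v d(v,S)$, and OPT is the least cost of $k$ centers. A set of cost at most $\alpha\,\mathrm{OPT}$, where $\alpha\ge1$, is an $\alpha$-approximation. The greedy algorithm achieves $\alpha=2$ with $O(nk)$ distance evaluations (Gonzalez 1985).

**Algorithms for Large $k$:** In constant-dimensional Euclidean space, Bateni et al. (2021) obtain ratio $O(\log\log\log n)$ with $k(1+o(1))$ centers in $O(\log\log n)$ rounds of massively parallel computation (MPC). Coy, Czumaj, and Mishra (2023) refine the method to ratio $O(\log^* n)$, with the same number of rounds. Czumaj et al. (2025) reach constantly many rounds with a different tool, geometric hashing of coordinates. Their ratio is $2+\varepsilon$ in low dimension and $O(\log n/\log\log n)$ in high dimension. Hub sampling makes sense for any distance function that has a nearest-neighbor index. It is therefore natural to ask whether a better choice of hubs could also give a constant ratio in constantly many rounds.

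**The Hub Model:** An algorithm knows $V$ and $k$, and it learns about $d$ in two ways.

- In a *round*, it submits $q$ nonempty hub sets simultaneously. For each set and each $v\in V$, it receives the hub nearest to $v$ and their distance. Ties are broken by an order on the set that the algorithm supplies.
- In a *probe*, it asks for one distance. Probes are adaptive and may be made before, between and after the rounds.

Randomness, memory and computation are free. With the search treated as a black box, the algorithms of Bateni et al. and Coy et al. fit this model. They have $q=\operatorname{polylog} n$ when the aspect ratio is polynomial. An exact answer is also a valid approximate answer, so our lower bound covers black-box approximate search as well.

### 1.1 Our Approach and Contribution

Our main result is a lower bound. Logarithms are to base two.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $T,q,M\ge1$ be integers. Suppose an algorithm in the hub model uses $T$ rounds, $q$ hub sets per round and at most $n^{2-\varepsilon}$ probes. Suppose that for every $k$ and every $n$-point metric with integer distances at most $\log n$, it returns an $\alpha$-approximation with at most $Mk$ centers, with probability at least $1/2$. Then*
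$$\alpha\ \ge\ c_\varepsilon\left(\frac{\log n}{\log(qM\log n)}\right)^{1/T},$$
*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

The bound is tight both in the ratio and in the number of rounds.

**Theorem 1.2.** *For metrics whose nonzero distances lie in $[1,n^{O(1)}]$, the following can be computed in the hub model with $q=\operatorname{polylog} n$, with high probability (w.h.p.).*

*(a) For constant $T\ge1$: an $O((\log n/\log\log n)^{1/T})$-approximation with $k\operatorname{polylog} n$ centers, in $T$ rounds and without probes.*

*(b) For constant $\varepsilon>0$ and $44\le\alpha\le\log n$: an $\alpha$-approximation with at most $k$ centers, in $O(\log\log n/\log\alpha)$ rounds and $O(n^{1+\varepsilon})$ probes.*

Thus, for $44\le\alpha\le\log n$, with polylogarithmically many hub sets per round and between $n^{1+\varepsilon}$ and $n^{2-\varepsilon}$ probes, the round complexity on these metrics is
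$$\Theta(\log\log n/\log\alpha).$$
The $O(\log\log n)$ rounds spent by Bateni et al. are the right number for a constant ratio in general metrics. Settling for their ratio of $O(\log\log\log n)$ saves only a factor $\Theta(\log\log\log\log n)$. We know of no earlier lower bound on the number of rounds in this model.

Both theorems count oracle rounds. Theorem 1.1 is not a lower bound for Euclidean MPC algorithms, and Theorem 1.2 does not claim an MPC implementation.

The hard instance starts from clusters with a few outliers hidden among them. We replace each point by a path of cliques of rapidly increasing size, and we repeat this operation $T$ times. Almost all the mass of a ball then lies straight up the path of its center. A round of search therefore reveals the outermost paths and little else.

There are two difficulties. A nearest hub may be many edges away, and probes can be aimed using everything learned so far. We handle both by showing that the algorithm's transcript lies on a short list that does not depend on which points are outliers.

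### 1.2 Roadmap of the Paper

Section 2 constructs the instance, and Section 3 proves Theorem 1.1. Section 4 presents a procedure that samples whole bags as hubs and proves Theorem 1.2(a). Section 5 proves Theorem 1.2(b).

### 1.3 Other Related Works

With probes alone, any approximation needs $\Omega(nk)$ queries (Bateni et al. 2023). That proof hides an outlier among random clusters, as our innermost level does. Andoni et al. (2026) prove a lower bound for building spanners from a batched nearest-neighbor oracle and a distance oracle. Their model is the closest to ours, but they count revealed pairs and not rounds. For Euclidean $k$-median and $k$-means, a constant ratio in constantly many MPC rounds is known, mainly through range and nearest-neighbor queries (Czumaj et al. 2026).

Hiding one hard instance inside another, with a small shared part whose information can be given away, goes back to round elimination arguments of Alon et al. (2015) and Assadi, Kol, and Zhang (2022). The latter prove an $\Omega(\log\log n)$ round bound for maximal independent set in the shared blackboard model. Balliu, Brandt, and Olivetti (2022) prove lower bounds for ruling sets in the LOCAL model. Both results concern independent outputs, whereas we accept any set of $Mk$ centers. Geometrically growing layers are a familiar obstacle to one-shot sampling; compare the discussion of one-round Luby in Czumaj et al. (2025).

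Our algorithms use ball growing, as in sparse partitions (Awerbuch and Peleg 1990), and the sparsification of Kothapalli and Pemmaraju (2012). Bhore et al. (2026) construct sparse partitions in parallel for doubling metrics. Trade-offs between radius and rounds also occur for ruling sets (Schneider, Elkin, and Wattenhofer 2013).

## 2 A Layered Hard Instance

Let $\ell=\log n$, $\delta=\varepsilon/20$ and $B=\lceil qM\ell^4\rceil$. Let $m\ge2$ be an integer with
$$B^{(60m)^T}\le n^{\delta}.\tag{1}$$
We will show that $\alpha\ge m$. By (1), each of $m$, $T$ and $(m+1)^T$ is at most $\ell$. Put
$$B_{T+1}=B,\qquad B_t=B_{t+1}^{60m},\qquad K=\lfloor n/B_1\rfloor,\qquad k=5K(m+1)^T.$$
Then $B_1\le n^\delta$ and $K\ge n/(2B_1)$.

### 2.1 Instance Description

Fix labeled sets $X_1=V$ and $X_2,\dots,X_{T+1}$, with $|X_t|=KB_t$ for $t\ge2$. Each level $t$ has a *skeleton* graph $Y_t$, whose vertices we call *sites*, and a random placement $\varphi_t:X_t\to Y_t$. The graph $G_t$ on $X_t$ joins two distinct points if their sites are equal or adjacent. All random choices below are independent.

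**Level $T+1$:** The skeleton has no edges. It has $K$ shared sites and one private site per point. With probability $1/B$, a point goes to its private site and is called an *outlier*. Otherwise it goes to a uniformly random shared site.

**Level $t\le T$:** Write $b=B_{t+1}$. Take a set $Z_t$ of size $\lceil K/b^3\rceil$ and a uniformly random map $\tau_t:X_{t+1}\to Z_t$. There are two kinds of sites:

- *path sites* $(w,i)$, with $w\in X_{t+1}$ and $0\le i\le m$;
- *tail sites* $(z,i)$, with $z\in Z_t$ and $m<i\le3m$.

The second coordinate is the *height*. *Vertical* edges join $(w,i)$ to $(w,i+1)$, join $(w,m)$ to $(\tau_t(w),m+1)$, and join $(z,i)$ to $(z,i+1)$. *Horizontal* edges join the path sites $(w,i)$ and $(w',i)$ whenever $ww'$ is an edge of $G_{t+1}$.

Each point of $X_t$ picks a site with probability proportional to the *weight* $b^{18\cdot\text{height}}$. There are at most $Kb^2$ sites, and $|Z_t|$ of them have the largest weight. Hence each site has probability between $b^{-54m-2}/K$ and $b^3/K$.

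The input metric is $d=\min\{m,\operatorname{dist}_{G_1}\}$.

### 2.2 Analysis of Distances

A point placed on a path site $(w,i)$ has *parent* $w$ and height $i$. A point on a tail site has no parent. Every point counts as its own ancestor.

Fix $t\le T+1$ and let $R_t=(\tau_s,\varphi_s)_{s<t}$. This is roughly what the algorithm knows before round $t$. The following notions depend on $t$.

- A point of $V$ is *regular* if it has an ancestor in $X_t$. Its *layer* $y\in\{0,\dots,m\}^{t-1}$ lists the heights of its ancestors in $X_1,\dots,X_{t-1}$.
- The *fiber* $F(u)$ of $u\in X_t$ is the set of its descendants in $V$.
- A *junction* is specified by $s<t$, $z\in Z_s$ and $y\in\{0,\dots,m\}^{s-1}$. It consists of the points of $V$ whose first $s-1$ ancestors have heights $y$ and whose ancestor in $X_s$ sits at $(z,m+1)$.
- An edge of $G_1$ is *hidden* if it joins regular points of the same layer in different fibers. All other edges are *known*.

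**Lemma 2.1.** *The known edges are determined by $R_t$. If $\varphi_1,\dots,\varphi_T$ are onto, the following also hold.*

*(a) If a regular point $v$ is adjacent to an irregular point $v'$, then the layer of $v$ has a coordinate equal to $m$. Moreover, $v'$ lies in a junction all of whose points are adjacent to $v$.*

*(b) Let $v\in F(u)$ and $v'\in F(u')$ have layers $y$ and $y'$. Consider the shortest $v$–$v'$ paths among those that use only regular points. If $u\ne u'$, their length is $|y-y'|_1+\operatorname{dist}_{G_t}(u,u')$, and one of them moves within $F(u)$ to layer $y'$ and then stays in that layer. If $u=u'$, they lie in $F(u)$ and have length at most $|y-y'|_1+1$.*

*Proof.* Compare the ancestors of two distinct points level by level. Stop at the first level $s<t$ where the heights differ or a tail site occurs. If there is such a level, the points are adjacent exactly when their two sites at level $s$ are equal or vertically adjacent. This is determined by $R_t$. Otherwise both points are regular and have the same layer. They are then adjacent exactly when their ancestors in $X_t$ are equal or adjacent. This proves the first claim.

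Points on vertically adjacent path sites have the same parent. So an edge from a regular point to an irregular one comes from a pair $(w,m)$, $(\tau_s(w),m+1)$, which gives (a).

An edge between regular points does one of two things. It may keep the fiber and change one layer coordinate by one. Or it may keep the layer and move the ancestor along at most one edge of $G_t$. As the placements are onto, every such move is available from every regular point. A move of the second kind can end at any point of the target fiber and layer. This gives (b), since leaving a fiber and returning costs at least two moves of the second kind. □

### 2.3 Analysis of Typical Instances

Call $u\in X_t$ *tangled* if some two points of $F(u)$ at distance less than $m$ have no shortest path inside $F(u)$. The instance is *typical* if the following hold.

1. There are at most $2K$ outliers, and $\varphi_1,\dots,\varphi_T$ are onto.
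2. For $t\le T$, every site of $Y_t$ has at most $B_{t+1}^5$ neighbors, counting itself.
3. For $t\le T+1$, every ball of radius $m$ in $Y_t$ holds at most $B_t^2$ points.
4. For $t\le T+1$, at most $\sqrt n$ points of $X_t$ are tangled.

We record two consequences. By Property 2, a ball of radius $m$ in $Y_t$ has at most $B_{t+1}^{5m}$ sites. Hence, for such a skeleton,
$$\Pr[\text{a fresh point lands within distance } m \text{ of the site of a given other point}]\le B_t/K.\tag{2}$$
This is also true for $t=T+1$. Next, the children of $w$ lie within distance $m$ of $(w,0)$. So by Property 3,
$$\text{a point of } X_t \text{ has at most } \textstyle\prod_{j=s}^{t-1}B_j^2\le B_s^3 \text{ descendants in } X_s.\tag{3}$$

**Lemma 2.2.** *The instance is typical with probability $1-o(1)$.*

*Proof.* Since $B\ge\ell^4$, Chernoff bounds give the following with probability $1-o(1)$. There are at most $2K$ outliers, and each shared site holds at most $2B$ points. For all $t\le T$, with $b=B_{t+1}$, each $z\in Z_t$ has at most $2b^4$ preimages, and each site of $Y_t$ holds between $1$ and $4B_tb^3$ points.

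This gives Property 1, and Property 3 at level $T+1$. Property 3 at level $t+1$ bounds the degrees of $G_{t+1}$ by $b^2$, which gives Property 2 at level $t$. A ball of radius $m$ then holds at most $4B_tb^{5m+3}\le B_t^2$ points. So Properties 2 and 3 follow by downward induction.

For Property 4, fix $u\in X_t$ and let $F_s$ be its set of descendants in $X_s$. A *detour* at level $s<t$ is a simple path of length less than $m$ in $Y_s$ that visits a tail site and has both ends in $F_{s+1}\times\{0,\dots,m\}$.

Suppose the placements are onto and $u$ has no detour at any level. We claim, by downward induction on $s$, that any two points of $F_s$ at distance less than $m$ in $G_s$ have a shortest path inside $F_s$. A shortest path between their sites avoids the tails, so it lies in the Cartesian product of $G_{s+1}$ with a path. By induction it can be rerouted inside $F_{s+1}\times\{0,\dots,m\}$, and it then lifts to $F_s$. Hence $u$ is not tangled.

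To bound the probability of a detour, condition on the levels above $s$, assume they satisfy Property 3, and put $b=B_{s+1}$. Each visit of a detour to a tail has the form $(w,m),(z,m+1),(w',m)$. Regard it as a single *jump*, which requires $\tau_s(w)=\tau_s(w')$. The path is simple, so $j$ jumps involve $2j$ distinct points and are all present with probability $|Z_s|^{-j}$.

Choose the two ends of the detour, in at most $((m+1)b^3)^2\le b^8$ ways by (3). Choose the numbers of steps before and after the last jump, in at most $m^2$ ways. Now build the path from both ends toward that jump. Each step multiplies the expected count by at most $b^2+2+|X_{s+1}|/|Z_s|\le b^5$. The last jump has both ends fixed and contributes $1/|Z_s|\le b^3/K$. A detour therefore exists with probability at most $m^2b^{5m+11}/K\le B_1/K$.

Summing over $t$, $u$ and $s$ gives at most $T^2B_2B_1\le n^{1/10}$. Markov's inequality yields Property 4. □

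**Lemma 2.3.** *In a typical instance $\mathrm{OPT}\le1$, and every solution of cost less than $m$ contains a descendant of every outlier.*

*Proof.* Let $c_t$ be the least number of cliques covering the vertices of $G_t$. Then $c_{T+1}\le3K$. Each clique of $G_{t+1}$ gives $m+1$ cliques of $G_t$, and each tail site gives one. So $c_t\le(m+1)c_{t+1}+2mK$, that is, $c_t+2K\le(m+1)(c_{t+1}+2K)$. Hence $c_1\le k$.

Given an outlier, take a descendant $v\in V$ whose layer is zero, and apply Lemma 2.1 with $t=T+1$. Reaching an irregular point from $v$ takes more than $m$ steps. A path of regular points cannot leave the fiber, because the outlier is isolated in $G_{T+1}$. So every point at distance less than $m$ from $v$ descends from the outlier. □

## 3 The Lower Bound

The proof rests on two lemmas, one for each kind of access. We prove them in Sections 3.2 and 3.3. In both, probabilities are conditional on $R_t$.

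**Lemma 3.1.** *Fix $t\le T$, a value of $R_t$, and $q$ ordered hub sets. There is a list of at most $\exp(K/B_{t+1}^8)$ answers to this round, determined by $R_{t+1}$, with the following property. The probability that the instance is typical and the true answer is not listed is at most $\exp(-K/B_t^2)$.*

**Lemma 3.2.** *Fix $t\le T+1$, a value of $R_t$, and a deterministic adaptive strategy making at most $n^{2-\varepsilon}$ probes. There is a list of at most $\exp(K/B_t^3)$ answer sequences, determined by $R_t$, with the following property. The probability that the instance is typical and the true sequence is not listed is at most $\exp(-K/B_t^6)$.*

### 3.1 Analysis of Approximation Ratio

*Proof of Theorem 1.1.* Fix the random bits of the algorithm. On transcripts that fit no metric, define its behavior arbitrarily within its budgets.

We construct lists $\mathcal A_t$ of transcripts through round $t-1$. The list $\mathcal A_t$ will be determined by $R_t$ and have size at most $\exp(K/B_t^7)$. The list $\mathcal A_1$ holds only the empty transcript.

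Each member of $\mathcal A_t$ fixes a strategy for the probes that follow it. Extend it by every sequence on its list from Lemma 3.2. This gives a list $\mathcal A'_t$, determined by $R_t$, of size at most $\exp(2K/B_t^3)$. By a union bound over $\mathcal A_t$, the probability that the instance is typical and we lose the true transcript in this step is at most $\exp(K/B_t^7-K/B_t^6)$.

If $t\le T$, each member of $\mathcal A'_t$ fixes the hub sets of round $t$. Extend it using Lemma 3.1. This gives $\mathcal A_{t+1}$, of size at most
$$\exp(2K/B_t^3+K/B_{t+1}^8)\le\exp(K/B_{t+1}^7).$$
The corresponding probability of losing the true transcript is at most $\exp(2K/B_t^3-K/B_t^2)$.

All these probabilities are $\exp(-n^{\Omega(1)})$. So with probability $1-o(1)$, the instance is typical and the full transcript lies in $\mathcal A'_{T+1}$.

Now condition on $R_{T+1}$, which is independent of the set of outliers. Each listed transcript fixes an output. An output of size at most $Mk\le KB/2$ contains descendants of at most half of $X_{T+1}$. The probability that the remaining points include no outlier is at most $(1-1/B)^{KB/2}\le e^{-K/2}$. A union bound over the list gives $\exp(2K/B^3-K/2)=o(1)$.

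By Lemma 2.3, with probability $1-o(1)$ we have $\mathrm{OPT}\le1$, while the output is too large or has cost $m$. This holds for every setting of the random bits, so $\alpha\ge m$.

Finally, let $x=\frac1{60}(\delta\ell/\log B)^{1/T}$. If $x\ge2$, then $m=\lfloor x\rfloor$ satisfies (1), and $\alpha\ge x/2$. Otherwise $\alpha\ge1>x/2$. Since $\log B\le5\log(qM\ell)$, the theorem holds with $c_\varepsilon=\delta/600$. □

### 3.2 Analysis of a Round

*Proof of Lemma 3.1.* Put $b=B_{t+1}$.

**Reduction to balls of $Y_t$.** Consider a typical instance and one hub set $H$. A *value* is a pair $(a,h)$ with $0\le a<m$ and $h\in H$, or the symbol $\infty$. Values are compared first by $a$ and then by the order on $H$. Adding an integer increases $a$, and the result is $\infty$ once $a\ge m$.

Let $\operatorname{val}(v)=\min_{h\in H}(d(v,h),h)$. This determines the answer for $v$: if it is $\infty$, all hubs are at distance $m$ and the first hub is returned. The value of a junction is the least value of its points.

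For regular $v$, let $\operatorname{init}(v)$ be the least of the following, or $\infty$ if there are none:

- $(0,v)$, if $v\in H$;
- $1+\operatorname{val}(J)$, for each junction $J$ all of whose points are adjacent to $v$.

For a layer $y$ and $u\in X_t$, put
$$f_y(u)=\min_{v'\in F(u)}\big(|y-\operatorname{layer}(v')|_1+\operatorname{init}(v')\big).$$
Let $N(x,\rho)$ be the ball of radius $\rho$ around a site $x$ of $Y_t$. We claim that for $v\in F(u)$ of layer $y$,
$$\operatorname{val}(v)=\min\Big\{\min_{v'\in F(u)}\big(\operatorname{dist}_{G_1[F(u)]}(v,v')+\operatorname{init}(v')\big),\ \min_{\substack{1\le\rho<m\\ u':\ \varphi_t(u')\in N(\varphi_t(u),\rho)}}\big(\rho+f_y(u')\big)\Big\}.\tag{4}$$
By Lemma 2.1(b), each finite term $(a,h)$ on the right has $d(v,h)\le a$, so it is at least $\operatorname{val}(v)$. Conversely, suppose $\operatorname{val}(v)$ is finite. Take a shortest path from $v$ to its hub $h$, and let $v'$ be the end of its initial stretch of regular points. Lemma 2.1(a) gives $\operatorname{init}(v')\le(d(v',h),h)$. Applying Lemma 2.1(b) to the stretch produces a term that is at most $\operatorname{val}(v)$. This proves (4).

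All edges at irregular points are known. Hence the values of the regular points determine all other values.

**Guesses and tests.** A *guess* assigns a value to every junction, for each of the $q$ hub sets. There are at most $\sum_{s<t}|Z_s|(m+1)^{s-1}\le2\ell K/B_t^3$ junctions and at most $n^2$ values. So there are at most $\exp(K/B_t^2)$ guesses.

Fix a guess. Together with $R_t$, it determines the functions $f_y$ without reference to $\varphi_t$. For each pair $(H,y)$, sort $X_t$ by $f_y$, breaking ties by label. The sites of the points, read in this order, form an i.i.d. sequence. Extend it to an infinite i.i.d. sequence.

A *test* is a tuple $(H,y,\rho,x)$ with $1\le\rho<m$ and $x\in Y_t$. There are at most $q\ell^2Kb^2\le Kb^3$ tests. Let $N_0(x,\rho)\subseteq N(x,\rho)$ be the ball that uses only vertical edges. It is determined by $\tau_t$. The test *fails* if the first term of the sequence that lies in $N(x,\rho)$ is outside $N_0(x,\rho)$.

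**Few tests fail.** Condition on $Y_t$, which we may assume satisfies Property 2. Let $x$ have height $i$. If $i>2m$, the two balls coincide and the test cannot fail.

Otherwise the walk of $\rho$ steps straight up from $x$ exists, and it ends at a site of $N_0(x,\rho)$ of weight $b^{18(i+\rho)}$. Every other site of $N(x,\rho)$ is the end of a different walk of $\rho$ steps, where a step may stay in place. At each step, at most one option goes up, and at most $b^5$ options do not increase the weight. The other sites therefore have total weight at most
$$b^{18i}\big((b^{18}+b^5)^\rho-b^{18\rho}\big)\le2\rho\, b^{-13}\,b^{18(i+\rho)}.$$
The first term in a ball is distributed on that ball in proportion to weight. So a test fails with probability at most $b^{-12}$, and the number $E$ of failed tests has mean at most $K/b^9$.

For concentration we use the coloring method of Janson (2004). The first terms of an i.i.d. sequence in pairwise disjoint sets are independent, as one sees by conditioning on which set each term falls in. For fixed $(H,y,\rho)$, the sites can be colored with $b^{10m}$ colors so that sites of one color have disjoint balls. Thus the tests split into $\chi\le b^{10m+1}$ groups, and within each group they fail independently. Let $E_g$ count the failures in group $g$. Hölder's inequality gives
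$$\mathbb E\,e^{E/\chi}\le\prod_g\big(\mathbb E\,e^{E_g}\big)^{1/\chi}\le\exp\Big(\frac{(e-1)K}{b^9\chi}\Big).$$
Hence $\Pr[E\ge3K/b^9]\le\exp(-K/(b^9\chi))\le\exp(-K/B_t)$. By a union bound, every guess has fewer than $3K/b^9$ failed tests, except with probability $\exp(-K/B_t^2)$.

**The list.** In a typical instance $\varphi_t$ is onto, so the first term in each ball is an actual point. Record the correct guess and, for each failed test, the first point in its ball. For every other test, the first point is the first point in $N_0(x,\rho)$, which can be found from $R_{t+1}$. By (4), the record and $R_{t+1}$ determine all answers.

We list the answers obtained from all records with fewer than $3K/b^9$ failed tests. Their number is at most $\exp(K/B_t^2)(n^2+1)^{3K/b^9}\le\exp(K/b^8)$. □

### 3.3 Analysis of Probes

*Proof of Lemma 3.2.* Condition on everything except $\varphi_t$. We may assume that some choice of $\varphi_t$ makes the instance typical.

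**Predicting the answers.** Call distinct $u,u'\in X_t$ *near* if their sites are at distance less than $m$. The *length* of the pair is the larger of $1$ and that distance.

For $W\subseteq X_t$, form a graph on $V$ from the known edges. For each near pair in $W$, add *links* of that length between all points of equal layer in the two fibers. Let $d^W$ be the distance in this graph, truncated at $m$. It depends on $\varphi_t$ only through $\varphi_t|_W$. In a typical instance $d^W\ge d$, by Lemma 2.1(b).

A *chain* for a probe $(v,v')$ is a sequence of $r<m$ near pairs $(u_1,u_1'),\dots,(u_r,u_r')$ whose $r+1$ *gaps* sum to less than $m$. The gaps are the distances, along known edges, from $v$ to $F(u_1)$, from each $F(u_j')$ to $F(u_{j+1})$, and from $F(u_r')$ to $v'$. For $t=1$ we admit only the one-pair chain $(v,v')$. A chain is *fresh* for $W$ if it has a point outside $W$ and each such point occurs in it only once.

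Suppose the instance is typical, $W$ contains all tangled points, and $d^W(v,v')>d(v,v')$. We claim that the probe has a fresh chain. Take a shortest $v$–$v'$ path with the fewest irregular points, and consider its maximal stretches of regular points. The fiber of an untangled point meets at most one stretch, since otherwise a shortest path inside the fiber would remove irregular points.

By Lemma 2.1(b), a stretch whose ends lie in one fiber uses only known edges. Any other stretch can be replaced by known edges and one link between the fibers of its ends. These links form a chain in which untangled points occur at most once. The chain has a point outside $W$, since otherwise $d^W(v,v')=d(v,v')$. This proves the claim.

Now run the strategy, starting with $W$ equal to the set of tangled points. A probe is a *miss* if its true answer differs from $d^W$. After each miss, add to $W$ the points of the chain just constructed. The new $d^W$ answers that probe correctly.

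**Fresh chains are rare.** Fix a probe, a set $W$, and sites for $W$ with at most $B_t^2$ points in any ball of radius $m$. Place all other points independently. We claim that
$$\mathbb E[\text{number of fresh chains}]\le B_1/K.\tag{5}$$
For $t=1$ this is (2). For $t\ge2$, put $b=B_2$. By (3), a fiber occupies at most $(m+1)b^3\le b^4$ sites of $Y_1$, and each site meets at most one fiber. By Property 2, at most $b^{4+5a}$ fibers lie within known distance $a$ of a given point or fiber. This statement involves only $R_t$, so it holds for every choice of $\varphi_t$.

Choose $r$, the gaps, and the index $j$ of a pair with a point outside $W$. There are at most $m^24^m$ choices. Build the chain from both ends toward pair $j$, revealing the sites of points outside $W$ as they are chosen.

- Crossing all the gaps contributes a factor of at most $b^{9m}$.
- Crossing a pair other than pair $j$ contributes at most $B_t^2+|X_t|B_t/K\le3b^2$ in expectation. The first term counts partners in $W$. The second counts partners outside $W$, using (2).
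- Both points of pair $j$ are chosen through gaps. One of them lies outside $W$ and occurs nowhere else in the chain. By (2), the pair is near with probability at most $b/K$.

The product is at most $m^2\,12^m\,b^{11m+1}/K\le B_1/K$, which proves (5).

**There are few misses.** Let $p=\lceil K/B_t^6\rceil$ and $Q=\lfloor n^{2-\varepsilon}\rfloor$. A *script* consists of indices $i_1<\dots<i_p\le Q$, sets $W_0\subset\dots\subset W_p$ with $|W_0|\le\sqrt n$, and sites for the points of $W_p$. It defines a simulated run of the strategy. In this run, probe number $i$ is answered by $d^{W_j}$, where $j$ is the number of indices that are at most $i$.

A script is *valid* if both of the following hold.

- It places at most $B_t^2$ points in each ball of radius $m$.
- Each $W_j$ arises from $W_{j-1}$ by adding the points of a chain for simulated probe $i_j$ that is fresh for $W_{j-1}$.

If a typical instance has at least $p$ misses, then $\varphi_t$ agrees with a valid script. We sum the probability of agreement over all valid scripts.

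There are at most $\binom Qp$ choices of indices and $(n+1)^{\sqrt n}$ choices of $W_0$. The probabilities of the placements of $W_0$ sum to at most one. Given the indices, the sets up to $W_{j-1}$ and their sites, probe $i_j$ is determined. By (5), the probabilities of the valid extensions to $W_j$ sum to at most $B_1/K$. The total is therefore at most
$$(n+1)^{\sqrt n}\Big(\frac{eQB_1}{pK}\Big)^p\le(n+1)^{\sqrt n}\big(4e\,n^{-\varepsilon}B_1^9\big)^p\le e^{-p}.$$
Here we used $B_1\le n^{\varepsilon/20}$ and $p\ge n^{0.65}/2$.

**The list.** With fewer than $p$ misses, the final set has $|W|\le3mp$. It then contains at most $3mpB_t^2$ near pairs. Record each pair, its length, and the index of the first probe for which it is used. This record and $R_t$ determine all answers. The number of possible records is at most $(n^5+1)^{3mpB_t^2}\le\exp(K/B_t^3)$. □

## 4 A Procedure That Samples Bags

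We turn to Theorem 1.2. Let $L=\log n/\log\log n$, and fix integers $\beta\ge2$ and $T\ge1$ with $L\le\beta^T\le\log^2n$. Let $c$ be a large constant and put $\lambda=6c\ln n$.

Both algorithms run in parallel for the $O(\log n)$ powers of two $r$ in the range of possible radii. One of these lies in $[2\,\mathrm{OPT},4\,\mathrm{OPT})$. We return the solution for the smallest $r$ that respects the bound on the number of centers. The cost bounds below hold for every $r$.

### 4.1 Procedure Description

A *class* is a set of points partitioned into bags. It has *width* at most $\Delta$ if the ball of radius $2r$ around each of its points meets at most $\Delta$ of its bags.

**Algorithm 1** REBAG$(C,\Delta)$

Input: a class $C$ of width at most $\Delta$

1. For $j=0,\dots,\beta$, sample each bag independently with probability $\min\{1,c\,\Delta^{-j/\beta}\ln n\}$. Let $H_j$ be the union of the sampled bags. Note that $H_0=C$.
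2. Submit the nonempty sets $H_j$ in one round. For $v\in C$, let $j(v)$ be the largest $j$ with $d(v,H_j)\le2jr$.
3. For $j<\beta$, form the class $C_j=\{v:j(v)=j\}$. Two of its points share a new bag if their nearest hubs in $H_j$ share an old bag.
4. Set $H_\beta$ aside, with its old bags, as a *finished* class. Discard the other points with $j(v)=\beta$.

### 4.2 Analysis of Width

**Lemma 4.1.** *W.h.p. each $C_j$ has width at most $\lambda\Delta^{1/\beta}$, and the finished class has width at most $\lambda$.*

*Proof.* Fix $v\in C$ and $j<\beta$, and consider the old bags that meet the ball of radius $2(j+1)r$ around $v$. If there are at least $\Delta^{(j+1)/\beta}$ of them, then w.h.p. one is sampled into $H_{j+1}$, and $v\notin C_j$.

Otherwise, by a Chernoff bound, w.h.p. at most $\lambda\Delta^{1/\beta}$ of them are sampled into $H_j$. Every point of $C_j$ within distance $2r$ of $v$ has its hub in one of these. The bound for $H_\beta$ is a direct Chernoff bound. □

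Start from a set $P\subseteq V$, viewed as one class with singleton bags and $\Delta=n$. For $T$ rounds, apply REBAG to all unfinished classes in parallel and replace $\Delta$ by $\lambda\Delta^{1/\beta}$. Each round uses $O(\beta^T)$ hub sets. We call the bags of the finished classes and of the remaining classes *final*.

**Lemma 4.2.** *Suppose each point of $P$ has at most $s$ points of $P$ within distance $2\beta r$. Then every point of $P$ is within distance $2\beta r$ of a final bag, and each final bag has diameter at most $4T\beta r$ and size at most $s^T$. W.h.p. every ball of radius $r$ meets at most $\Lambda=O(\log^5n)$ final bags.*

*Proof.* A discarded point is within distance $2\beta r$ of a finished bag. Each new bag lies within distance $2\beta r$ of one old bag, which gives the diameter and size bounds by induction.

After $t$ rounds, $\Delta\le\lambda^2n^{1/\beta^t}$. As $\beta^T\ge L$, all final classes have width at most $\lambda^2\log n$. There are at most $2\beta^T$ of them. A ball of radius $r$ that contains a point of a class lies inside the ball of radius $2r$ around that point. So we may take $\Lambda=2\beta^T\lambda^2\log n$. □

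*Proof of Theorem 1.2(a).* Take $P=V$ and $\beta=\lceil L^{1/T}\rceil$, and output one point from each final bag. The cost is at most $(4T+2)\beta r$. When $r\ge\mathrm{OPT}$, the set $V$ is covered by $k$ balls of radius $r$, so w.h.p. there are at most $\Lambda k$ centers. □

## 5 The Final Algorithm

Choosing one center per bag loses a factor $T$ in the ratio. We avoid this loss by running the greedy algorithm inside the bags, as Bateni et al. (2021) do, but only once, after the last call to REBAG. A preliminary phase keeps the bags small.

### 5.1 Algorithm Description

Let $\beta=\lfloor(\alpha-12)/16\rfloor\ge2$, $T=\lceil\log_\beta L\rceil$, $I=\lceil4T/\varepsilon\rceil$ and $\gamma=n^{1/I}$.

**Phase 1:** Let $U_0=V$. In round $i=1,\dots,I$, form $P_i$ by sampling each point of $U_{i-1}$ with probability $\min\{1,c\gamma^i\ln n/n\}$. Submit $P_i$ if it is nonempty, and let $U_i$ be the points of $U_{i-1}$ farther than $2\beta r$ from it. Put $P=\bigcup_iP_i$.

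**Phase 2:** Apply $T$ rounds of REBAG to $P$. Probe all pairs inside each final bag, abandoning this value of $r$ if that would take more than $n^{1+\varepsilon/2}$ probes. In each bag, choose a maximal set of *candidates* with pairwise distances above $2r$.

**Phase 3:** In one round, submit $O(\Lambda\log n)$ independent samples of the candidates, each taken at rate $1/\Lambda$. Join two distinct candidates if one is reported as a hub within distance $r$ of the other. Output a maximal independent set of this graph.

### 5.2 Analysis

*Proof of Theorem 1.2(b).* The algorithm takes $I+T+1=O(\log\log n/\log\alpha)$ rounds, each with polylogarithmically many hub sets.

**Number of Probes:** W.h.p. each point of $U_i$ has at most $n/\gamma^i$ points of $U_i$ within distance $2\beta r$. This is trivial for $i=0$. For $i\ge1$, a point with more neighbors than this in $U_{i-1}$ w.h.p. has one of them sampled, and is removed.

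It follows that w.h.p. each point of $P_i$ has at most $\lambda\gamma$ points of $P_i$ within distance $2\beta r$. Points of different sets $P_i$ are farther apart than that. So Lemma 4.2 applies with $s=\lambda\gamma$. Since $T=O(\log\log n)$, the final bags have size at most $\lambda^Tn^{\varepsilon/4}\le n^{\varepsilon/2}$. Thus w.h.p. no value of $r$ is abandoned, and the total number of probes is $O(n^{1+\varepsilon})$.

**Approximation Ratio:** Round $I$ samples every remaining point, so all of $V$ is within distance $2\beta r$ of $P$. From $P$, the distance to a final bag is at most $2\beta r$. From there it is at most $2r$ to a candidate, and then at most $r$ to a center. For $r<4\,\mathrm{OPT}$, the cost is at most $(4\beta+3)r\le\alpha\,\mathrm{OPT}$.

**Number of Selected Centers:** A ball of radius $r$ contains at most one candidate from each bag, hence w.h.p. at most $\Lambda$ candidates. Let $u$ and $v$ be distinct candidates with $d(u,v)\le r$. With probability at least $1/(e\Lambda)$, a given sample contains $u$ and no other candidate within distance $r$ of $v$. In that case $u$ is reported to $v$.

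So w.h.p. Phase 3 finds every such pair, and the centers have pairwise distances above $r$. When $r\ge2\,\mathrm{OPT}$, no optimal cluster contains two of them (Hochbaum and Shmoys 1986). There are then at most $k$ centers. □

## References

Alon, N.; Nisan, N.; Raz, R.; and Weinstein, O. 2015. Welfare maximization with limited interaction. In *FOCS*.

Andoni, A.; Paez, M.; Singal, K.; and Zhang, T. 2026. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934.

Assadi, S.; Kol, G.; and Zhang, Z. 2022. Rounds vs communication tradeoffs for maximal independent sets. arXiv:2209.09049.

Awerbuch, B.; and Peleg, D. 1990. Sparse partitions. In *FOCS*.

Balliu, A.; Brandt, S.; and Olivetti, D. 2022. Distributed lower bounds for ruling sets. *SIAM Journal on Computing*.

Bateni, M.; Esfandiari, H.; Fichtenberger, H.; Henzinger, M.; Jayaram, R.; Mirrokni, V.; and Wiese, A. 2023. Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. arXiv:2303.11843.

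Bateni, M.; Esfandiari, H.; Fischer, M.; and Mirrokni, V. 2021. Extreme k-center clustering. In *AAAI*.

Bhore, S.; Filtser, A.; Oh, E.; Shin, H.; and Singh, H. 2026. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371.

Coy, S.; Czumaj, A.; and Mishra, G. 2023. On parallel k-center clustering. In *SPAA*. arXiv:2304.05883.

Czumaj, A.; Gao, G.; Ghaffari, M.; and Jiang, S. H.-C. 2025. Fully scalable MPC algorithms for Euclidean k-center. arXiv:2504.16382.

Czumaj, A.; Jiang, S. H.-C.; Jin, Y.; Lou, J.; and Wang, W. 2026. Fully scalable MPC algorithms for Euclidean clustering: Constant approximation in constant rounds. arXiv:2604.00954.

Gonzalez, T. F. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38: 293–306.

Hochbaum, D. S.; and Shmoys, D. B. 1986. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33(3): 533–550.

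Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24(3): 234–248.

Kothapalli, K.; and Pemmaraju, S. 2012. Super-fast 3-ruling sets. In *FSTTCS*.

Schneider, J.; Elkin, M.; and Wattenhofer, R. 2013. Symmetry breaking depending on the chromatic number or the neighborhood growth. *Theoretical Computer Science* 509: 40–50.
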